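# The Price of an Unknown Gap for Small Clusters of Linear Bandits in Peer to Peer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network of $N$ agents that splits into unknown clusters, each solving its own linear bandit problem. We ask how much extra regret a cluster of size $m$ must pay before it gains the full benefit of collaboration, when the gap $\gamma$ between clusters is small and unknown. Let $\lambda$ be the smallest eigenvalue of the contexts' second moment matrix. In fixed dimension and up to logarithms, the price per member is $(1+N/m^2)/(\lambda\gamma^2)$ if regret is guaranteed cluster by cluster. It is $\min\{N,N^2/m^2\}/(\lambda\gamma^2)$ if regret is guaranteed agent by agent. With a known gap, both prices fall to $1/(\lambda\gamma^2)$. The lower bounds hold under unlimited communication, and we match them with an algorithm in which each agent contacts one peer per round.

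## 1 Introduction

Agents that solve the same bandit problem can divide the exploration between them. The less each agent explores, however, the longer it takes to notice that some of them are solving a different problem. Until then, those agents follow advice that is wrong for them.

Korda, Szörényi and Li (2016) state a guarantee in which this tension matters. Their algorithm, DCCB, is not told the gap between clusters. Their Theorem 2 bounds the regret of *each* cluster by $\tilde O(d\sqrt{mT})$ plus a burn-in, where $m$ is the size of that cluster. We determine how small such a burn-in can be.

**Clustered Linear Bandits** Let $V$ be a set of $N$ agents. In round $t$, agent $i$ picks an action $x_t^i$ from a list $\mathcal D_t^i$ of vectors in $\mathbb R^d$ and observes
$$r_t^i=(x_t^i)^\top\theta^i+\xi_t^i,\qquad \|\theta^i\|_2\le1 .$$
The noise variables are zero mean, 1-subGaussian, and independent of each other and of the lists.

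A *cluster* $U$ is a maximal set of agents with a common parameter $\theta^U$. The *gap* $\gamma$ is the least distance between distinct parameters, capped at $1$. For a single cluster we set $\gamma=1$. We use the context assumption of Korda et al., with one distribution common to all agents.

**(A)** Every list consists of $K$ vectors. All are drawn independently from a distribution on the unit ball with second moment matrix $\Sigma_0\succeq\lambda I$.

We write $\kappa=\lambda\gamma^2$. The regrets of an agent and of a set of agents are
$$\mathcal R_T(i)=\sum_{t\le T}\max_{x\in\mathcal D_t^i}(x-x_t^i)^\top\theta^i,\qquad \mathcal R_T(U)=\sum_{i\in U}\mathcal R_T(i).$$

**Two criteria** Fix $N,d,\lambda,\gamma,m$ and $T$. An algorithm meets the *cluster criterion* with parameters $(a,b,F)$ if each of the following holds with probability at least $0.9$:

- on any single-cluster instance, $\mathcal R_T(V)\le a\sqrt{NT}+bN$;
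- on any instance with gap $\gamma$, all clusters $U$ of size $m$ have $\mathcal R_T(U)\le a\sqrt{mT}+Fm$.

It meets the *individual criterion* if the same bounds hold agent by agent. That is, all agents concerned simultaneously have $\mathcal R_T(i)\le a\sqrt{T/N}+b$ in the first case, and $\mathcal R_T(i)\le a\sqrt{T/m}+F$ in the second.

We call $F$ the *burn-in*. An optimal asymptotic rate corresponds to $a=\tilde O(d)$. If the algorithm is not told the gap, then $b$ cannot grow as $\gamma$ shrinks.

**Our main contributions** Theorems 1 and 2 give the following optimal burn-ins, up to logarithms, for each fixed $d\ge3$. They apply when $N$ exceeds a polylogarithmic threshold and $\gamma$ is small. The theorems also locate how small $\gamma$ must be.

| Cluster size | Cluster criterion | Individual criterion |
|---|---|---|
| $m\le\sqrt N$ | $N/(m^2\kappa)$ | $N/\kappa$ |
| $\sqrt N\le m\le N/2$ | $1/\kappa$ | $N^2/(m^2\kappa)$ |

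Three consequences follow.

- If a homogeneous network gains a factor $\sqrt N$ from collaboration, then a lone agent with a different parameter must sometimes lose a factor of almost $\sqrt N$, compared with learning alone.
- The burn-in produced by the analysis of DCCB is unattainable under (A), for any algorithm.
- Sharing exploration evenly can raise the total burn-in of the network from $N/\kappa$ to $N^{3/2}/\kappa$.

## 2 Hidden Minorities and the Lower Bounds

In this section an algorithm may see all observations instantly and choose all actions centrally.

### 2.1 Results for Arbitrary Algorithms

**Theorem 1.** *There is a universal constant $c>0$ such that the following holds. Let $d\ge3$, $\lambda\le 1/(4d)$, $\gamma\le1/4$, $m\le N/2$, $a,b\ge1$ and $a^8\le cN$. Suppose that for every $T\le N/\kappa^2$ some algorithm meets the cluster criterion with parameters $(a,b,F)$. Then $\max\{b,F\}\ge c/(a^2\kappa)$. Moreover:*

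*(i) If $b\le c/(m\kappa)$, then*
$$F\ge\frac{c}{a^2\kappa}\Big(1+\frac N{m^2}\Big).$$

*(ii) If the algorithms meet the individual criterion and $b\le c\min\{1,\sqrt N/m\}/\kappa$, then*
$$F\ge\frac{c}{a^2\kappa}\min\Big\{N,\frac{N^2}{m^2}\Big\}.$$

Only horizons up to $N/\kappa^2$ are used. A coefficient $a$ that is polylogarithmic in $NT$ is therefore polylogarithmic in $N/\kappa$.

**Consequence for DCCB** Theorem 2 of Korda et al. asserts only that some burn-in constant exists. Its proof builds the constant from two waiting times. The first is the time for a pruning threshold to reach $\gamma/2$, and the second is the time for agents to meet. For fixed $d$, $\lambda$ and confidence level, this gives $\tilde O(\gamma^{-2})+\mathrm{poly}(N)$.

Take $m=1$ and $\gamma=N^{-k}$ for a large constant $k$. Part (i) then requires $\tilde\Omega(N\gamma^{-2})$, so no algorithm has a burn-in of that form. The step that fails under (A) alone is the use of a lemma of Gentile et al. (2014), which needs an additional variance condition on the contexts.

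### Proof of Theorem 1

**Step 1: Construct the instances.** The noise is standard Gaussian. A context equals $0$ with probability $1/4$ and $e_1$ with probability $1/4$. Otherwise it is a *probe*
$$\frac{e_2}{\sqrt2}+\sqrt{2\lambda}\sum_{j=3}^d\omega_je_j,$$
where the $\omega_j$ are independent uniform signs. These vectors lie in the unit ball, and $\Sigma_0=\mathrm{diag}(\frac14,\frac14,\lambda,\dots,\lambda)$. Thus (A) holds.

Call a list *full* if it contains both $0$ and $e_1$. We take $K=\lceil4\ln(200NT)\rceil$. All lists are then full with probability at least $1-2NT(3/4)^K\ge0.99$.

For $|u|\le1$ define
$$\theta(u)=-\kappa e_1-\frac{e_2}{\sqrt2}+u\Delta,\qquad \Delta=4\kappa e_1+\sqrt{\gamma^2-16\kappa^2}\,e_3 .$$
Then $\|\Delta\|_2=\gamma$ and $\|\theta(u)\|_2\le1$.

Define $\mathrm{cost}(x)=-x^\top\theta(0)$. The cost of a set of agents is the total cost of its actions up to time $T$. We use three facts.

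- **(F1)** The costs of $0$, $e_1$ and a probe are $0$, $\kappa$ and $1/2$. On a full list these are their regrets under $\theta(0)$.
- **(F2)** The corresponding values of $(x^\top\Delta)^2$ are $0$, $16\kappa^2$ and at most $2\kappa$. Hence $(x^\top\Delta)^2\le16\kappa\,\mathrm{cost}(x)$.
- **(F3)** If $u\ge1/2$, then $e_1^\top\theta(u)\ge\kappa$. On a full list, the regret of $x$ under $\theta(u)$ is therefore at least $\kappa-\mathrm{cost}(x)$. The regret of a probe is at least $1/2-\sqrt{2\kappa}\ge1/4$.

We also need a standard change of measure, proved in Appendix A.1.

**Lemma 3.** *Let $P$ and $P'$ be the laws of the history under two assignments of parameters to agents. Let $Q$ be the sum, over all actions played, of the squared difference between the two mean rewards. If $Q\le0.2$ on an event $E$, then $P(E)^2\le e^{0.2}P'(E)$.*

**Step 2: Hide a small cluster where little exploration is done.** Suppose that $m\le\sqrt N$ and $b\le1/(2000m\kappa)$. Set
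$$B=\frac N{1000m\kappa},\qquad T=\Big\lfloor\frac{B^2}{4a^2N}\Big\rfloor .$$
Since $B\ge2bN\ge2N$, we have $T\ge1$ and $a\sqrt{NT}+bN\le B$.

Let $P$ give every agent the parameter $\theta(0)$. With probability at least $0.89$, all lists are full and the cost of $V$ is at most $B$. Given such a history, a uniformly random $m$-subset has cost above $12Bm/N$ with probability at most $1/12$. So there is a fixed $m$-subset $U$ for which
$$E=\{\text{all lists are full, and the cost of }U\text{ is at most }1/(80\kappa)\}$$
satisfies $P(E)\ge0.8$.

Let $P'$ change the parameter of $U$ to $\theta(1)$. By (F2), $Q\le0.2$ on $E$, so Lemma 3 gives $P'(E)>1/2$. Thus $E$ intersects the event on which the guarantee for $U$ holds. By (F3),
$$Fm\ \ge\ m\kappa T-\frac1{80\kappa}-a\sqrt{mT}\ \ge\ \frac{N}{8\cdot10^6a^2m\kappa}-\frac{\sqrt{N/m}}{\kappa}.$$
We have $\sqrt{N/m}\ge N^{1/4}\ge c^{-1/4}a^2$. For small $c$ it follows that
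$$F\ge \frac{N}{16\cdot10^6\,a^2m^2\kappa}.\tag{1}$$

For $m=1$, the regret just exhibited has order $\sqrt{NT}/a$. On its own, the agent could have achieved $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011).

**Step 3: Hide a cluster from evenly spread exploration.** Assume the hypotheses of (ii), and set
$$\mu=\min\Big\{1,\frac{\sqrt N}m\Big\},\qquad g=\frac{\mu}{60\kappa},\qquad T=\Big\lfloor\frac{Ng^2}{4a^2}\Big\rfloor .$$
For small $c$ we have $g\ge2b\ge2$. Hence $T\ge1$ and $a\sqrt{T/N}+b\le g$. Let $E$ be the event that all lists are full and every agent has cost at most $g$. With $P$ as in Step 2, $P(E)\ge0.89$.

For an $m$-subset $U$, let $P_U$ give agent $i$ the parameter $\theta(u_i^U)$, where
$$u_i^U=\mathbf 1\{i\in U\}-m/N .$$
This instance has two clusters at distance $\gamma$, and its average parameter is $\theta(0)$.

Generate the rewards in advance. Each agent has one stack of rewards for $e_1$. It has a second stack of variables $Y\sim\mathcal N(\sqrt{2\lambda}\,\theta_3^i,1)$, and a probe returns $-1/2+\omega_3Y$ with the next unused $Y$.

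To decide whether $E$ occurs, we can run the algorithm until time $T$ or until some agent's cost would exceed $g$. This reads at most the first $\lfloor g/\kappa\rfloor$ and $\lfloor2g\rfloor$ entries of each agent's two stacks. All other randomness it uses is independent of these entries and has the same law in every instance.

The entries of agent $i$ form a Gaussian vector with identity covariance. Passing from $P$ to $P_U$ shifts its mean by $u_i^U\nu$, for a fixed vector $\nu$. By (F2),
$$\eta:=\|\nu\|_2^2\le16\kappa g+4\kappa g=\mu/3 .$$

Let $\chi^2$ be the chi-square divergence of the law of all these entries under a uniformly random $U$ from their law under $P$. For independent uniform $U$ and $U'$, integrating the product of the two likelihood ratios gives
$$1+\chi^2=\mathbb E\exp\Big(\eta\sum_iu_i^Uu_i^{U'}\Big)=\mathbb E\exp\Big(\eta\Big(|U\cap U'|-\frac{m^2}N\Big)\Big).$$
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Therefore
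$$1+\chi^2\le\exp\Big(\frac{m^2}N(e^\eta-1-\eta)\Big)\le\exp\Big(\frac{m^2\eta^2}N\Big)\le e^{1/9}.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<0.18$, so some $U$ has $P_U(E)>0.7$.

Members of $U$ have $u_i^U\ge1/2$. By (F3), on $E$ each of them has regret at least $\kappa T-g$. Since $\mu\sqrt m\ge1$, we have $g+a\sqrt{T/m}\le2g\sqrt{N/m}\le2\mu g\sqrt N$. Hence, for small $c$,
$$F\ge\kappa T-g-a\sqrt{T/m}\ge\mu g\Big(\frac N{480a^2}-2\sqrt N\Big)\ge\frac{N\mu^2}{57600\,a^2\kappa}.$$
This proves (ii).

**Step 4: Charge each agent for learning its own label.** Let $T=\lfloor1/(200\kappa^2)\rfloor$ and form $m$ disjoint pairs of agents. A *labelling* gives $\theta(0)$ to one member of each pair and $\theta(1)$ to the other. Any remaining agents get the parameter $e_2$. The gap is $\gamma$.

Call a pair *served* if all lists are full and both members have regret below $\kappa T/2$. Take two labellings that differ by swapping one pair. Let $P,P'$ be their laws, and let $E,E'$ be the sets of histories in which that pair is served under each.

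By (F1) and (F3), $E$ and $E'$ are disjoint. On either event, each member of the pair plays at most $2\kappa T$ probes, so (F2) gives $Q\le40\kappa^2T\le0.2$. Lemma 3 yields
$$P(E)^2\le e^{0.2}\big(1-P'(E')\big),\qquad P'(E')^2\le e^{0.2}\big(1-P(E)\big).$$
The average $\bar p$ of $P(E)$ and $P'(E')$ thus satisfies $\bar p^2\le e^{0.2}(1-\bar p)$, which forces $\bar p<2/3$.

So under some labelling, the expected fraction of served pairs is below $2/3$. By Markov's inequality, with probability at least $0.2-0.01$ all lists are full and at least $m/6$ pairs are not served. One of the two clusters then has regret at least $m\kappa T/24$. For a large universal constant $C_1$, this gives
$$F\ge\frac{\kappa T}{24}-a\sqrt{\frac Tm}\ge\frac1{20000\,\kappa}\qquad\text{whenever }m\ge C_1a^2.\tag{2}$$

**Step 5: Combine the cases.** For small $c$ we have $\sqrt N\ge C_1a^2$. Part (i) follows from (1) when $m\le\sqrt N$, and from (2) otherwise.

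The bound on $\max\{b,F\}$ follows from (2) when $m\ge C_1a^2$. For smaller $m$, either $b>1/(2000C_1a^2\kappa)$ or (1) applies. ∎

## 3 Auditing and the DAC Algorithm

The Distributed Audited Clustering algorithm (DAC) places agents in *groups*, which are unions of clusters. Each group learns as though it were a single cluster, while testing whether that is so. A failed test raises an *alarm*, and the network regroups at a finer resolution.

Step 3 above shows that evenly spread tests are weak. The *lottery* variant of DAC therefore asks a few random agents to explore much more than the others. The *even* variant treats all agents alike.

Let $L=\ln(3dNT/\delta)$, where $\delta\in(0,1)$. We write $X\lesssim Y$ if $X\le CL^CY$ for a universal constant $C$. For a large universal constant $C_0$, set
$$\beta^2=C_0dL,\qquad h=\lceil\beta^2/\lambda\rceil,\qquad p=\lceil C_0L\rceil .$$

**Exploration Policy** By Kiefer and Wolfowitz (1960), every finite list $\mathcal D$ in $\mathbb R^d$ has an *optimal design*. This is a distribution of $y\in\mathcal D$ such that $(x^\top\phi)^2\le d\,\mathbb E(y^\top\phi)^2$ for all $x\in\mathcal D$ and $\phi\in\mathbb R^d$.

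Given an estimate $\hat\theta$, the *shortfall* of $x\in\mathcal D$ is $\max_{x'\in\mathcal D}(x'-x)^\top\hat\theta$. For a rate $\epsilon>0$, the policy $\pi(\hat\theta,\epsilon)$ acts as follows in each round:

1. Draw $J\in\{0,1,2,\dots\}$ with $\Pr(J=j)=2^{-j-1}$.
2. Keep the entries of the list whose shortfall is at most $2^J\epsilon$.
3. With probability $1/2$ play a uniformly random kept entry. Otherwise sample from an optimal design on the kept entries.

**Regrouping Protocol** At the start, one agent draws $u_1,\dots,u_p$ independently and uniformly from $\{\pm d^{-1/2}\}^d$ and broadcasts them. Regrouping at level $\ell$ uses the resolution $\rho=(2^\ell d)^{-1/2}$.

1. Each agent $i$ plays uniformly for $2^\ell h$ rounds. It projects the resulting least squares estimate onto $u_1,\dots,u_p$ to obtain a point $z_i\in\mathbb R^p$.
2. Consider $p+1$ grids of half-open cubes of side $3(p+1)\rho$, shifted by $3k\rho(1,\dots,1)$ for $k=0,\dots,p$. The *label* of $i$ is the least index of an agent whose point shares a cell with $z_i$ in some grid.
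3. If any cell contains agents with different labels, an alarm is raised. Otherwise agents with equal labels form a group.

---

**Algorithm 1: Distributed Audited Clustering**

**Input:** $N,d,\lambda,T,\delta$ and a budget $b\ge0$.

**For** runs $\ell=0,1,2,\dots$, regroup at level $\ell$ and set $\hat\theta=0$ in every group. Then, **for** epochs $t=1,2,4,\dots$, each group $G$, of size $n$, does the following.

1. Set $g_t=b+d\sqrt{t/n}$ and $\epsilon=g_t/t$.
2. Give each agent a *ticket* $w_i$. In the even variant, $w_i=1$. In the lottery variant, the tickets are independent powers of two in $[1,n]$, with $\Pr(w_i\ge w)=1/w$ for each such power $w$.
3. *First block.* Agent $i$ plays $h$ uniform rounds and then $t$ rounds of $\pi(\hat\theta,\epsilon)$. From this block alone it computes the Gram matrix $A_i$ and the least squares estimate $\alpha_i$.
4. *Second block.* It does the same with $\pi(\hat\theta,w_i\epsilon)$, obtaining $A_i'$ and $\alpha_i'$.
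5. Compute the group averages $\alpha$ and $\alpha'$. Raise an alarm if some $i$ has $\|\alpha_i-\alpha\|_{A_i}>3\beta$ or $\|\alpha_i'-\alpha\|_{A_i'}>3\beta$. In the even variant, also raise an alarm if
$$Z:=\sum_{i\in G}(\alpha_i-\alpha)^\top A_i(\alpha_i'-\alpha')>\sqrt n\,\beta^2 .$$
6. Set $\hat\theta=\alpha$.

Any alarm ends the run for the whole network. Singular Gram matrices are handled by pseudo-inverses. The algorithm stops after $T$ rounds.

---

### 3.1 Results for DAC

**Theorem 2.** *Assume (A), and let $H=d/(\lambda\gamma^2)$. With probability at least $1-\delta$, the following holds for every cluster $U$, with $m=|U|$.*

*(i) Under the lottery variant,*
$$\mathcal R_T(U)\lesssim d\sqrt{mT}+m\Big[b+H\Big(1+\frac N{m^2}\Big)\Big].$$

*(ii) Under the even variant, every $i\in U$ has*
$$\mathcal R_T(i)\lesssim d\sqrt{T/m}+b+H\min\Big\{N,\frac{N^2}{m^2}\Big\}.$$

*For a universal constant $C$, the factor multiplying $H$ can be replaced by $1$ if $b\ge CL^CH/m$ in (i), or if $b\ge CL^CH\min\{1,\sqrt N/m\}$ in (ii).*

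On a single cluster, the burn-in of DAC is $\lesssim b+d/\lambda$. So for fixed $d$ and any $b\ge1/\lambda$, Theorems 1 and 2 agree up to logarithms. They agree on the burn-in, apart from the additive $b$, and on the value of $b$ at which its dependence on $N$ disappears.

With $b=1/\lambda$, the whole table in Section 1 applies once $\gamma$ is below $N^{-1/4}$ by a polylogarithmic factor. If the gap is known, we can instead take $b=CL^CH$, which gives burn-in $\lesssim H$ for all cluster sizes.

To see the cost of even sharing, take two clusters, the smaller of size about $\sqrt N$. The lottery variant has total burn-in $\lesssim NH$. Under the individual criterion, Step 3 of Section 2 gives total regret of order $N^{3/2}/(a^2\kappa)$, at a horizon where $a\sqrt{NT}\le N/\kappa$.

### Communication Complexity

Every joint computation in DAC has the same form. Each agent holds a key and a value, and needs the sum, minimum or maximum of the values with its key. The key is a cell, a label or a constant.

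The sorting network of Batcher (1968) sorts the records by key in $O(\log^2N)$ rounds of disjoint pairwise exchanges. Prefix computations along the sorted order take $O(\log N)$ rounds, and a second sort returns the answers.

Thus a regrouping or an epoch needs $\lesssim1$ rounds of communication, during which agents act arbitrarily. In each such round, an agent exchanges $O(d+L)$ numbers with at most one peer.

### Proof of Theorem 2

We first state two lemmas, whose proofs are in Appendix A.2.

For a policy $\pi$, let $\bar x_\pi$ be its mean action on a random list. Its expected regret per round under $\theta$ is $\mathrm{Reg}_\theta(\pi)=\max_{\pi'}(\bar x_{\pi'}-\bar x_\pi)^\top\theta$. We measure the quality of an estimate by
$$\mathrm{err}(\hat\theta,\theta)=\sup_\pi\Big\{|\bar x_\pi^\top(\hat\theta-\theta)|-\tfrac12\mathrm{Reg}_\theta(\pi)\Big\}\ge0 .$$
Let $\Sigma(\hat\theta,\epsilon)$ be the second moment matrix of the action of $\pi(\hat\theta,\epsilon)$.

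**Lemma 4.** *Let $\|\hat\theta\|_2\le2$. Then:*

*(a) $\Sigma(\hat\theta,\epsilon)\succeq\frac\lambda{16}\min\{1,\epsilon\}I$, and $\Sigma(\hat\theta,w\epsilon)\preceq w\Sigma(\hat\theta,\epsilon)$ for $w=1,2,4,\dots$*

*(b) $\mathrm{Reg}_\theta(\pi(\hat\theta,\epsilon))\le2\epsilon\,(2+\log_2^+(4/\epsilon))+4\,\mathrm{err}(\hat\theta,\theta)$.*

*(c) If $\|\alpha-\theta\|^2_{\Sigma(\hat\theta,\epsilon)}\le v$, then $\mathrm{err}(\alpha,\theta)\le\frac14\mathrm{err}(\hat\theta,\theta)+\sqrt{2dv}+8dv/\epsilon$.*

For a group $G$ in epoch $t$, write
$$\bar\theta=\frac1n\sum_{i\in G}\theta^i,\qquad S_w=h\Sigma_0+t\,\Sigma(\hat\theta,w\epsilon),\qquad X=\sum_{i\in G}\|\theta^i-\bar\theta\|_{A_i}^2 .$$

**Lemma 5.** *With probability at least $1-\delta/2$, the following hold throughout the execution.*

*(a) Any two clusters satisfy $|u_r^\top(\theta^U-\theta^{U'})|\ge\gamma/\sqrt{2d}$ for some $r$. In every regrouping, $|z_{ir}-u_r^\top\theta^i|\le\rho$ for all $i$ and $r$.*

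*(b) $\frac12S_1\preceq A_i\preceq2S_1$ and $\frac12S_{w_i}\preceq A_i'\preceq2S_{w_i}$.*

*(c) $\|\alpha_i-\theta^i\|_{S_1}\le\beta$, $\ \|\alpha_i'-\theta^i\|_{S_{w_i}}\le\beta$ and $\|\alpha-\bar\theta\|_{S_1}\le\beta/\sqrt n$.*

*(d) In the lottery variant, $\sum_{i\in G}w_i\lesssim n$. For every cluster $U\subseteq G$, each nonempty $W\in\{U,G\setminus U\}$ holds a ticket of value at least $|W|/(C_0L)$.*

*(e) In the even variant, $|Z-X|\le X/2+\sqrt n\beta^2$.*

We work on this event. Since $S_1\succeq\beta^2I$, Lemma 5(c) gives $\|\hat\theta\|_2\le2$ throughout. Lemma 4(a) then gives
$$\tfrac\lambda{16}\min\{t,wg_t\}\,I\preceq S_w\preceq wS_1 .\tag{3}$$

**Step 1: Regrouping never splits a cluster.** In each coordinate, the points of a cluster lie in an interval of length $2\rho$. This interval contains at most one multiple of $3\rho$, and each such multiple is a boundary of exactly one grid. There are $p$ coordinates and $p+1$ grids, so some grid has the whole cluster in one cell. If no alarm is raised, the cluster therefore has a single label.

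Suppose now that $(3p+5)\rho<\gamma/\sqrt{2d}$. By Lemma 5(a), no cell meets two clusters. Every agent's label is then the least index in its cluster. The regrouping raises no alarm, and the groups are exactly the clusters.

**Step 2: Bound the overhead.** If a group is a single cluster, then $\bar\theta=\theta^i$ and $X=0$. By Lemma 5(b,c), inequality (3) and $w_i\le n$, both norms tested in line 5 are at most $2\sqrt2\beta<3\beta$. In the even variant, Lemma 5(e) gives $Z\le\sqrt n\beta^2$. Such a group never raises an alarm.

By Step 1, the level therefore always satisfies $2^\ell\lesssim\gamma^{-2}$. There are $O(L)$ runs, each with $O(L)$ epochs. Communication and uniform play together occupy $\lesssim h/\gamma^2\lesssim H$ rounds.

Call the remaining rounds *main rounds*. For adapted variables $Y_k\in[0,y]$, the inequality $e^x\le1+2x$ on $[0,1]$ and Markov's inequality give
$$\sum_kY_k\le2\sum_k\mathbb E[Y_k\mid\text{past}]+y\ln(1/\delta')\quad\text{with probability at least }1-\delta'.\tag{4}$$
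Apply this to each agent's regret, with $\delta'=\delta/(2N)$. It now suffices to bound the sum of conditionally expected regrets over the main rounds of one run. We call this sum the *main regret*.

**Step 3: Extract information from the absence of an alarm.** Fix a run, a group $G$ of size $n$, and a cluster $U\subseteq G$ of size $m$. Put $q=n-m$ and $s=\min\{m,q\}$.

Call an epoch *quiet* if it is completed without an alarm. If no epoch is quiet, the run has at most two main rounds. Otherwise let $\tau\le T$ be the last quiet epoch and put $g=g_\tau$. The only later epoch of the run is $t=2\tau$, and $g_{2\tau}\le2g$.

In a quiet epoch, the tests and Lemma 5(b,c) give, for all $i\in G$,
$$\|\theta^i-\alpha\|_{S_1}\le6\beta,\qquad\|\theta^i-\alpha\|_{S_{w_i}}\le6\beta .\tag{5}$$
In particular, any two parameters in $G$ are within $12\beta$ in the norm of $S_1$.

Let $E_t=\mathrm{err}(\hat\theta,\theta^U)$ at the start of epoch $t$, so that $E_1\le1$. By Lemma 4(b), the main regret of $i\in U$ in that epoch is
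$$\lesssim w_ig_t+tE_t.\tag{6}$$

Suppose there are numbers $y$ and $w_*$ such that, in every quiet epoch, some power of two $w\gtrsim w_*$ satisfies $\|\alpha-\theta^U\|_{S_w}^2\lesssim dy$. Apply Lemma 4(c) at rate $wg_t/t$, with $v\lesssim dy/t$. Since $g_t\ge d\sqrt{t/n}$, we get
$$2tE_{2t}-\tfrac12tE_t\lesssim d\sqrt t\,\big(\sqrt y+y\sqrt n/w_*\big).$$
Iterating, and using $d\sqrt\tau\le g\sqrt n$, gives
$$tE_t\lesssim1+g\big(\sqrt{ny}+ny/w_*\big)\qquad\text{for all epochs }t\le2\tau.\tag{7}$$

**Step 4: Sum the regret of the lottery variant.** Suppose first that $m>n/2$ and $q\le\sqrt n$. This includes the case $G=U$. By (5),
$$\|\bar\theta-\theta^U\|_{S_1}\le12\beta q/n\le12\beta/\sqrt n .$$
With Lemma 5(c), this allows $y=1/n$ and $w_*=1$ in (7). By (6) and Lemma 5(d), the main regret of $U$ is
$$\lesssim m+ng\lesssim m+mb+d\sqrt{mT}.$$

In every other case $q\ge1$. In each epoch some member of $U$ holds a ticket $\gtrsim m$, so (5) allows $y=1$ and $w_*=m$. The main regret of $U$ is then
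$$\lesssim m+ng\,(1+m/\sqrt n).\tag{8}$$

It remains to bound $g$. In epoch $\tau$, both $U$ and $G\setminus U$ contain an agent with ticket $\gtrsim s$. Their parameters are at least $\gamma$ apart, and both satisfy (5). By (3),
$$\min\{\tau,sg\}\lesssim\beta^2/\kappa\lesssim H.\tag{9}$$
If the minimum is $\tau$, the run has $O(\tau)\lesssim H$ main rounds, and the main regret of $U$ is $\lesssim mH$. Otherwise $g\lesssim H/s$, and there are two cases.

- If $m>n/2$, then $s=q>\sqrt n$, and (8) is $\lesssim nH\le2mH$.
- If $m\le n/2$, then $s=m$, and (8) is $\lesssim m+H(n/m+\sqrt n)\lesssim H(m+N/m)$.

This proves (i). Only the last case depends on $N$. In that case $sg\ge mb$, so (9) excludes it when $b\ge CL^CH/m$.

**Step 5: Sum the regret of the even variant.** If $q=0$, take $y=1/n$ and $w_*=1$ in (7). Each member then has main regret $\lesssim1+g\le1+b+d\sqrt{T/m}$.

Otherwise let $\mu=\min\{1,\sqrt n/s\}$. In a quiet epoch, Lemma 5(e) gives $X\le4\sqrt n\beta^2$. Also $\|\theta^i-\bar\theta\|_{S_1}\le12\beta$ by (5). Hence every $W\subseteq G$ with $|W|\le2s$ satisfies
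$$\sum_{i\in W}\|\theta^i-\bar\theta\|_{S_1}^2\lesssim d\min\{s,\sqrt n\}=ds\mu .\tag{10}$$

First take $W$ to be the smaller of $U$ and $G\setminus U$. Then $\sum_{i\in W}(\theta^i-\bar\theta)=\pm m(\theta^U-\bar\theta)$. By (10) and Cauchy–Schwarz,
$$\|\theta^U-\bar\theta\|_{S_1}^2\lesssim ds^2\mu/m^2 .$$
We may therefore use $y=1/n+s^2\mu/m^2$ and $w_*=1$ in (7). Since $ny\ge1$, each member of $U$ has main regret
$$\lesssim1+g+g\,ns^2\mu/m^2.\tag{11}$$

Next take $W$ to consist of $s$ disjoint pairs, each with one agent in $U$ and one in $G\setminus U$. The parameters in each pair are at least $\gamma$ apart. In epoch $\tau$, (3) and (10) give
$$\min\{\tau,g\}\lesssim H\mu .$$
If the minimum is $\tau$, each member's main regret is $\lesssim H$. Otherwise the last term of (11) is
$$\lesssim Hn\,(s\mu)^2/m^2\le H\min\{n,n^2/m^2\}.$$
This proves (ii).

For the final claim, the last bound is at most $4H$ when $m>n/2$. When $m\le n/2$, we have $\mu\le\min\{1,\sqrt N/m\}$ and $g\ge b$. The stated lower bound on $b$ then forces the minimum to be $\tau$. ∎

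## 4 Related Work and Discussion

**Relation to earlier work** Gentile et al. (2014) introduced online clustering of bandits, and Korda et al. (2016) gave the peer to peer version with a guarantee for each cluster. The variance condition of Gentile et al. ensures that every policy gathers information in every direction. Under such a condition, Ghosh et al. (2021) give individual guarantees without knowing the gap. Wang et al. (2023) weaken the condition, at a cost exponential in $K$.

The closest work under (A) alone is Li et al. (2025), who explain why exploration must then be deliberate. For the total regret of the network, they report clustering costs of $\tilde O(Nd/(\lambda\gamma^2))$ with a known gap and $\tilde O(Nd/(\lambda^2\gamma^5))$ without one. Bounds on the total do not determine which clusters bear the cost. Chawla et al. (2023) prove asymptotic lower bounds for heterogeneous finite-armed networks. We know of no earlier result identifying either column of the table in Section 1.

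Our proofs borrow several ideas.

- That unusually small regret on one instance forces large regret on another is the mechanism of Lattimore (2015).
- The second moment calculation and the threshold $\sqrt N$ come from sparse signal detection (Ingster, 1997; Baraud, 2002). Castro (2014) studies the gain from allocating measurements unevenly in that setting.
- The exploration policy is a form of inverse gap weighting (Abe and Long, 1999), combined with optimal design as in Zhu et al. (2022). Lemma 4(b,c) adapts the induction of Simchi-Levi and Xu (2022).
- The shifted grids follow Chan (1998).
- That $n$ collaborating agents can tolerate about $\sqrt n$ outsiders also appears in Mitra et al. (2022).

**Discussion** Our bounds are tight in $N$, $m$, $\lambda$ and $\gamma$, up to logarithms and outside a polylogarithmic window around the thresholds for $b$. They leave a polynomial gap in $d$.

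The lower bounds use lists of logarithmic length, so that uninformative actions are almost always available. They do not apply under assumptions that make exploration free. DAC uses a context distribution common to all agents, and it chooses its communication partners. We have not shown that the same upper bounds hold with agent-specific distributions or with uniformly random partners.

## A Supplementary Material

### A.1 Proof of the Intermediary Result for the Lower Bounds

*Proof of Lemma 3.* The likelihood ratio is $\Lambda=dP'/dP=\exp(M-Q/2)$. Here $M$ is the sum, over all actions, of the difference in means multiplied by the noise under $P$. Each difference is determined before its noise is drawn, so $\mathbb E_P\exp(-M-Q/2)=1$. By Cauchy–Schwarz,
$$P(E)^2\le\mathbb E_P[\mathbf 1_E\Lambda]\;\mathbb E_P[\mathbf 1_E\Lambda^{-1}]=P'(E)\,\mathbb E_P\big[\mathbf 1_E\,e^{Q}e^{-M-Q/2}\big]\le e^{0.2}P'(E).\qquad∎$$

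### A.2 Proofs of the Intermediary Results for DAC

*Proof of Lemma 4.* Write $\pi_\epsilon=\pi(\hat\theta,\epsilon)$. All shortfalls are at most $4$. Let $j_0$ be the least integer $j\ge0$ with $2^j\epsilon\ge4$.

(a) The whole list is kept whenever $J\ge j_0$. This event is independent of the list and has probability $2^{-j_0}\ge\min\{1,\epsilon/8\}$. The policy then plays uniformly with probability $1/2$, which gives the first claim. The law of the threshold at rate $w\epsilon$ is its law at rate $\epsilon$, conditioned on an event of probability $1/w$. This gives the second claim.

(b) Let $E=\mathrm{err}(\hat\theta,\theta)$, and let $r^*$ be the optimal mean reward under $\theta$. Every policy has $\bar x_\pi^\top\hat\theta\le r^*-\frac12\mathrm{Reg}_\theta(\pi)+E$. A policy optimal for $\theta$ has $\bar x_\pi^\top\hat\theta\ge r^*-E$. So the optimal mean rewards under $\hat\theta$ and $\theta$ differ by at most $E$, and for every $\pi$,
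$$|\mathrm{Reg}_{\hat\theta}(\pi)-\mathrm{Reg}_\theta(\pi)|\le\tfrac12\mathrm{Reg}_\theta(\pi)+2E.\tag{12}$$
In particular $\mathrm{Reg}_\theta(\pi_\epsilon)\le2\,\mathrm{Reg}_{\hat\theta}(\pi_\epsilon)+4E$. Finally, $\mathrm{Reg}_{\hat\theta}(\pi_\epsilon)$ is the expected shortfall of the action played, which is at most
$$\sum_{j\ge0}2^{-j-1}\min\{4,2^j\epsilon\}\le\epsilon\,(1+j_0/2)\le\epsilon\,\big(2+\log_2^+(4/\epsilon)\big).$$

(c) Put $\phi=\alpha-\theta$. Fix a list $\mathcal D$ and an entry $x$ with shortfall $f(x)$. This entry is kept with probability at least $1/(1+2f(x)/\epsilon)$. If $y$ is the action of $\pi_\epsilon$, the design property gives
$$(x^\top\phi)^2\le2d\,\big(1+2f(x)/\epsilon\big)\,\mathbb E[(y^\top\phi)^2\mid\mathcal D].$$
Now let $x$ be the action of an arbitrary policy $\pi$. Take square roots and expectations, and apply Cauchy–Schwarz:
$$|\bar x_\pi^\top\phi|\le\sqrt{2dv\big(1+2\,\mathrm{Reg}_{\hat\theta}(\pi)/\epsilon\big)}\le\sqrt{2dv}+\frac{8dv}\epsilon+\frac18\mathrm{Reg}_{\hat\theta}(\pi).$$
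By (12), the last term is at most $\frac3{16}\mathrm{Reg}_\theta(\pi)+E/4$. The claim follows. ∎

*Proof of Lemma 5.* There are $O(N^2T)$ assertions, counting the $p$ projections of one estimate as one assertion. We show that each fails with probability at most $e^{-kL}$, where $k$ can be made arbitrarily large by increasing $C_0$. A union bound then finishes the proof. For each regrouping or epoch, we condition on the past.

*Gram matrices.* We use the matrix Chernoff inequality (Tropp, 2012) in the following form. If independent $d\times d$ matrices satisfy $0\preceq X_j\preceq rI$ and $\sum_j\mathbb EX_j=I$, then $\frac12I\preceq\sum_jX_j\preceq2I$ with probability at least $1-2de^{-1/(8r)}$.

Given the tickets, the actions in a block are independent. Their expected Gram matrix is at least $h\lambda I\succeq\beta^2I$. After whitening we may take $r=\beta^{-2}$, which proves (b). In the same way, the Gram matrices of a regrouping are at least $2^{\ell-1}\beta^2I$.

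*Estimation errors.* Say that a random vector has *proxy* $\sigma^2$ if its projection on every unit vector is $\sigma$-subGaussian. By the usual net argument, such a vector in $\mathbb R^D$ has squared norm $O(\sigma^2(D+\ln(1/\delta')))$ with probability at least $1-\delta'$.

Within a regrouping or an epoch, the actions do not depend on the rewards being collected. Condition on these actions, and assume the Gram matrix bounds. The least squares errors are then independent across agents and blocks. An error multiplied by the square root of its Gram matrix has proxy $1$.

Hence $S_1^{1/2}(\alpha_i-\theta^i)$ and $S_{w_i}^{1/2}(\alpha_i'-\theta^i)$ have proxy $2$, and $S_1^{1/2}(\alpha-\bar\theta)$ has proxy $2/n$. This proves (c). Similarly, $z_{ir}-u_r^\top\theta^i$ has proxy $2\rho^2/(C_0L)$. The second claim of (a) thus fails for a given agent with probability at most $2pe^{-C_0L/4}$.

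*Projections.* For fixed $\phi$, the variable $(u_r^\top\phi)^2$ has mean $\|\phi\|_2^2/d$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. The first claim of (a) fails for a given pair of clusters with probability at most $(11/12)^p$.

*Tickets.* We have $w_i\le n$ and $\mathbb Ew_i\le1+\log_2n$, so (4) bounds their sum. Given $W$, let $w$ be the least of $1,2,4,\dots$ that is at least $|W|/(C_0L)$. If $w=1$ there is nothing to prove. Otherwise $w<2|W|/(C_0L)\le n$. All tickets in $W$ are then below $w$ with probability $(1-1/w)^{|W|}\le e^{-C_0L/2}$. This proves (d).

*The statistic $Z$.* Condition on the actions as before, and form three vectors in $\mathbb R^{nd}$ with blocks
$$Y_i=A_i^{1/2}(\theta^i-\bar\theta),\qquad \zeta_i=A_i^{1/2}(\alpha_i-\alpha)-Y_i,\qquad \zeta_i'=A_i^{1/2}(\alpha_i'-\alpha')-Y_i .$$
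The vector with blocks $S_1^{1/2}(\alpha_i-\theta^i)$ has proxy $2$. We obtain $\zeta$ from it by subtracting the average block, which is an orthogonal projection, and then multiplying block $i$ by $A_i^{1/2}S_1^{-1/2}$, which has norm at most $\sqrt2$. So $\zeta$ has proxy $4$. Since all tickets equal $1$, the same holds for $\zeta'$, which is independent of $\zeta$.

We have $X=\|Y\|_2^2$ and
$$Z-X=Y^\top(\zeta+\zeta')+\zeta^\top\zeta'.$$
With the required probability, the first term has absolute value $O(\sqrt{LX})\le X/2+O(L)$. Also $\|\zeta\|_2^2=O(nd+L)$. Conditioning on $\zeta$, the second term has absolute value $O(\sqrt{L(nd+L)})=O(\sqrt n\,dL)$. These constants depend only on $k$, so (e) holds for large $C_0$. ∎
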